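# Globally Convergent Moving Horizon Training of Generic Observable Deep ReLU Networks with One Linear Input Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study moving horizon estimation (MHE) as a training method for feedforward neural networks (FNNs) with ReLU activations and any number of hidden layers, all of which are trained. The data come from a scalar-output network of the same architecture, with input and hidden widths at least two. One extra input enters linearly, and it may be an artificial signal with true gain zero. We assume independent samples whose network inputs have an everywhere positive density and finite variance, normalized and bounded weights, an arrival cost that weights the biases of a layer unequally, and globally solved MHE problems. Consider the ideal networks that satisfy an observability rank condition after their hidden biases are set to zero. For almost every such network, we prove that the estimate converges exponentially in mean square to the finite set of exact fits, up to an error proportional to the disturbances. This holds from every initial state, including states with dead layers, and for every horizon, including horizon one. The main step is a reachability theorem for one-sample updates of deep ReLU networks. The convergence constants are not explicit.

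## I. Introduction

Training a neural network can be viewed as estimating the constant state of a nonlinear system. This view has led to training methods based on the extended Kalman filter [2], [3] and on moving horizon estimation (MHE) [4]. Robust stability results for MHE typically require detectability and a sufficiently long horizon [5]. Neither is readily available for a network trained on mini-batches that are much smaller than its number of weights.

Yang, Lopez and Müller [1] analyzed MHE-based training of feedforward neural networks (FNNs) with rectified linear unit (ReLU) activations. Their convergence theorem concerns one hidden layer with fixed output weights. It assumes that the initial and the ideal weights produce the same activation pattern on the training inputs. They also showed that multi-layer FNNs violate the observability rank condition, and asked for convergence guarantees under weaker conditions. A regularized MHE scheme performed well in their benchmark, but was not analyzed.

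Global guarantees face real obstacles. The expected squared loss can have spurious local minima even with one hidden layer [6], and deeper networks have open sets of weights on which a whole layer is inactive. Known results use an accurate initialization [7], very large width [8], or a special target [9]. The closest general results are [10] and [11], which show that stochastic gradient descent reaches global minima of smooth losses. The former assumes noise that can jump into a neighborhood of a minimizer, and the latter a positive definite noise covariance. Sampling noise in a ReLU network has neither property in general.

In this paper, we prove robust global exponential convergence, in mean square, of regularized MHE for ReLU networks of any depth. The model is

$$y=g(\theta,u)+\beta s, \tag{1}$$

where $g$ is the network and $s$ is a scalar input. If the plant has no such input, the user can generate $s$, and its ideal gain is then zero. The weights are normalized, the samples are independent and sufficiently rich, and each MHE problem is solved globally with the arrival cost specified below. The result holds for almost every ideal network that satisfies a rank condition modulo rescaling (Assumption 1).

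The mechanism is as follows. An error in $\beta$ acts on the network as a perturbation of the label. Suitable inputs either lead to an exact fit or make this error arbitrarily large, and then any label can be imitated. With arbitrary labels, one-sample updates can revive every node and steer the network to the ideal weights. Random inputs approximate such a maneuver with positive probability, and near an exact fit the estimator contracts.

The contributions are (i) a reachability theorem for one-sample updates of deep ReLU networks (Theorem 1); (ii) a proof that correctly labeled data admit no closed invariant set without an exact fit (Theorem 2); and (iii) the resulting error bound for every horizon and initial state (Theorem 3), also on large finite training sets (Corollary 1).

Several tools come from earlier work. Derivative jumps across activation boundaries are used for identification in [12], and the rank modulo rescaling is studied in [13], [14]. The span of sample gradients is treated as a control distribution in [15], and label perturbations are studied in [16]. The passage from reachability to stochastic stability adapts control models of Markov chains [17], viability kernels [18], and the combination of Lyapunov functions in [19].

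Section II collects preliminaries. Section III treats observability and reachability, and Section IV analyzes the training scheme.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\sigma(a)=\max(0,a)$.

### A. Normalized FNNs

Fix $L\ge1$ and widths $n_0,\dots,n_L\ge2$. Let $x^0=u\in\mathbb R^{n_0}$. Node $j$ of hidden layer $\ell$ has weights $w_j=(v_j,b_j)$, and

$$z_j=v_j^\top x^{\ell-1}+b_j,\qquad x_j^\ell=\sigma(z_j),\qquad g(\theta,u)=c^\top x^L+c_0 .$$

Node $j$ is *active* if $z_j>0$. An input is *regular* for $\theta$ if no $z_j$ vanishes. The map $g$ is smooth near every such pair.

Dividing $w_j$ by a positive number and multiplying the outgoing weights of node $j$ by the same number does not change the function. We call this a *rescaling*. Rescaling layer by layer normalizes nonzero vectors $w_j$ to unit length. For a fixed $R>0$, we therefore use the compact set

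$$\Theta=\{\theta:\ |w_j|=1\text{ for all } j,\ \ (c,c_0)\in[-R,R]^{n_L+1}\}.$$

Replacing the box by its interior gives a manifold $\Theta^\circ$, of dimension $D$.

Choose numbers $p_j\ge1$ that are pairwise distinct within each layer. They may be arbitrarily close to one. Put

$$\|\theta\|^2=\sum_j\big(|v_j|^2+p_jb_j^2\big)+|c|^2+c_0^2. \tag{2}$$

Gradients $\nabla$, inner products and adjoints refer to the metric that (2) induces on $\Theta^\circ$.

### B. The observability rank condition

The *observable subspace* at $\theta\in\Theta^\circ$ is

$$\mathcal V(\theta)=\operatorname{span}\{\nabla g(\theta,u):u\text{ regular}\}.$$

The *rank condition* holds if $\dim\mathcal V(\theta)=D$. Such points form an open set $\mathcal O$.

Call a variation of the unnormalized weights *invisible* if it leaves the output unchanged to first order at all regular inputs. Infinitesimal rescalings are invisible, and they span a complement of the tangent space of $\Theta^\circ$. Hence $\theta\in\mathcal O$ if and only if every invisible variation is an infinitesimal rescaling. The column dependence exhibited in [1, Sec. III-B] is of this kind.

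Suppose that node $j$ is the only node with $z_j=0$ at $u$, and that $\partial z_j/\partial u\neq0$. Let $\delta_j$ be the derivative of $g$ with respect to the output of that node. The two one-sided limits of $\nabla g$ at $u$ differ by $\delta_j\nabla z_j$. Thus

$$\delta_j\nabla z_j\in\mathcal V(\theta). \tag{3}$$

### C. Invariance of closed sets

**Lemma 1** ([20]). Let $\Omega$ be a closed subset of a smooth manifold and $Y$ a smooth vector field. Suppose that $dF_\theta(Y(\theta))=0$ whenever $F$ is smooth and $F|_\Omega$ has a local minimum at $\theta$. Then every integral curve of $Y$ that meets $\Omega$ is contained in $\Omega$.

**Definition 1.** A relatively closed subset $\Omega$ of an open set of weights is *saturated* if $\nabla F(\theta)\perp\mathcal V(\theta)$ whenever $F$ is smooth and $F|_\Omega$ has a local minimum at $\theta$.

By Lemma 1, a saturated set is invariant, in both time directions, under every local smooth vector field with values in $\mathcal V$. In particular, a saturated subset of $\Theta^\circ$ contains every connected component of $\mathcal O$ that it meets.

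## III. Observability and Reachability Analysis of FNNs

### A. Observability of multi-layer FNNs

**Assumption 1.** The ideal weights $\theta^*$ lie in $\Theta^\circ$ and all $v_j^*$ are nonzero. The point $\theta^\flat$, obtained by setting the hidden biases to zero and normalizing, belongs to $\mathcal O$.

This assumption can be certified by one rank computation. It excludes redundant nodes in the ideal network, but places no restriction on the estimates.

**Proposition 1.** The weights satisfying Assumption 1 form an open set. This set has full measure if $L=1$. It is nonempty for every $L$ if $n_0,\dots,n_{L-1}\ge5$.

*Proof.* Openness follows from that of $\mathcal O$.

Let $L=1$, let the $v_j$ be pairwise linearly independent, and let all $c_j\ne0$. By (3), an invisible variation changes each $w_j$ by a multiple of itself. After subtracting rescalings, it satisfies $\sum_j\dot c_j\sigma(z_j)+\dot c_0=0$. The hyperplanes $z_j=0$ are distinct, so all coefficients vanish.

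For the last claim, we use the construction of neighborly polytopes [21]. Assign distinct real numbers $t_j$ to all hidden nodes, and put $f_u(t)=\sum_{i=0}^4u_{i+1}t^i$. Take zero biases, and choose the first layer so that $z_j=f_u(t_j)$. In later layers, choose $v_j$ such that

$$\sum_iv_{ji}f(t_i)=f(t_j)\quad\text{for all polynomials } f\text{ of degree at most }4,$$

where $i$ ranges over the preceding layer. On the cone of inputs where all $f_u(t_j)\ge0$, every node has $z_j=f_u(t_j)$.

With all later nodes active, each gain $\delta_i$ is a polynomial in the admissible weights, and it is not identically zero. This is clear in the last layer. Otherwise, support the weights of the next layer on five nodes including $i$. Then $\delta_i=\sum_kc_k\pi_i(t_k)$, where $\pi_i$ is a Lagrange basis polynomial and $\pi_i(t_k)\neq0$. We may therefore choose all gains nonzero, with $c$ as small as required.

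Let $\xi$ be invisible. Suppose that, after subtracting rescalings, it vanishes on the layers before $\ell$. For a node $j$ of layer $\ell$, put $\phi=\xi_j^\top(x^{\ell-1},1)$. Apply (3) near $f_u=(t-t_j)^2$. It shows that $\phi$ is a multiple of $z_j$ on the cone. Subtracting another rescaling makes $\phi=0$ there. If $\ell=1$, this gives $\xi_j=0$.

If $\ell>1$, take a node $i$ of layer $\ell-1$ and consider inputs near $f_u=(t-t_i)^2(t-t_j)^2$. All nodes other than $i,j$ are active. On the side $z_i<0$,

$$\phi=-\xi_{ji}z_i,\qquad z_j=f_u(t_j)-v_{ji}f_u(t_i).$$

The second expression changes sign on that side, so (3) gives $\xi_{ji}=0$. Since $\phi=0$ on the cone, the bias component vanishes too.

Only the output variation remains. Crossing the boundaries of the last hidden layer shows that it is zero. ∎

**Lemma 2.** Under Assumption 1, $\theta^*$ and $\theta^\flat$ lie in the same component of $\mathcal O$. Moreover, no vector $v_j$ of $\theta^\flat$ in a layer $\ell\ge2$ has only positive entries.

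*Proof.* Multiply the hidden biases of $\theta^*$ by $t\in[0,1]$ and normalize. By induction over the layers, every norm divided out is at most one. This gives a path in $\Theta^\circ$, and we check the rank condition along it.

Use unnormalized coordinates $(A,b)$, where $b$ collects the biases, including $c_0$. Let $u$ be regular for $t=0$. Large multiples of inputs near $u$ are regular for every $t$, with the same activation pattern. At those inputs,

$$g=a(A)^\top u+\alpha(A)^\top b,$$

where the polynomials $a,\alpha$ depend only on the pattern.

An invisible variation $(\dot A,\dot b)$ has $\dot a=0$ for all these patterns. Hence $(\dot A,0)$ is invisible at $t=0$, so $\dot A$ comes from a rescaling. After subtracting that rescaling, $\dot A=0$ and $\alpha^\top\dot b=0$ for all these patterns. Thus $(0,\dot b)$ is invisible at $t=0$, which forces $\dot b=0$.

Finally, suppose that $v_j$ is positive in a layer $\ell\ge2$ of $\theta^\flat$. Then node $j$ is active at every regular input. Increasing $b_j$ and compensating in the biases of the next layer is invisible, but is not a rescaling. ∎

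Call $\theta\in\Theta$ an *exact fit* if $g(\theta,\cdot)=g(\theta^*,\cdot)$. Call $\theta^*$ *nondegenerate* if every exact fit lies in $\mathcal O$ and has almost all inputs regular.

**Lemma 3.** Almost every $\theta^*\in\mathcal O$ is nondegenerate. A nondegenerate $\theta^*$ has finitely many exact fits.

*Proof.* For each fixed input, the weights for which it is not regular form a null set. By Fubini's theorem, almost every $\theta$ has almost all inputs regular. Let $B$ consist of the remaining weights together with $\Theta\setminus\mathcal O$.

For rational inputs $u_1,\dots,u_D$, consider the Lipschitz map $\Phi(\theta)=(g(\theta,u_i))_{i=1}^D$. It maps null sets to null sets. At all points of $B$ outside a null set, it is smooth and singular. Sard's theorem therefore shows that $\Phi(B)$ is null.

Countably many open sets, on each of which one such $\Phi$ is a diffeomorphism, cover $\mathcal O$. Almost every point of such a set is mapped outside $\Phi(B)$, and so has no exact fit in $B$.

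For nondegenerate $\theta^*$, the rank condition makes all exact fits isolated. They form a compact set, which is thus finite. ∎

### B. One-sample updates with arbitrary labels

For $\Lambda>0$, an input $u$ and a label $y\in\mathbb R$, consider

$$\theta^+\in\arg\min_{\theta'\in\Theta}\ \|\theta'-\theta\|^2+\Lambda\,(g(\theta',u)-y)^2. \tag{4}$$

**Definition 2.** A nonempty closed set $\Omega\subseteq\Theta$ is *label invariant* if, for every $\theta\in\Omega$, $u$ and $y$, it contains at least one minimizer of (4).

Requiring only one minimizer will let us allow arbitrary tie-breaking. We begin with two facts about single updates.

**Lemma 4.** Let $h$ map $\Theta$, or $\Theta\times\mathbb R$, into $\mathbb R^N$. Suppose that $h$ is smooth near an interior point $\omega^\circ$, with differential $H$ there. Let $\lambda>0$, and let $\omega^+$ minimize

$$\|\omega'-\omega\|^2+\lambda|h(\omega')-h(\omega^\circ)-\epsilon|^2 .$$

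Put $d=\|\omega-\omega^\circ\|$, and let $\zeta$ be the projection of $\omega-\omega^\circ$ onto the tangent space. Then

$$\|\omega^+-\omega^\circ\|\le2d+\sqrt\lambda\,|\epsilon|, \tag{5}$$

and, as $\eta=d+|\epsilon|\to0$,

$$\omega^+-\omega^\circ=(I+\lambda H^*H)^{-1}(\zeta+\lambda H^*\epsilon)+O(\eta^{3/2}). \tag{6}$$

The remainder is uniform over maps with a common $C^2$ bound on a common neighborhood.

*Proof.* Comparison with the candidate $\omega^\circ$ gives (5). Within distance $O(\eta)$ of $\omega^\circ$, use the tangent projection $\zeta'$ as a coordinate. The cost is

$$\|\zeta'-\zeta\|^2+\lambda|H\zeta'-\epsilon|^2+O(\eta^3).$$

Strong convexity of the quadratic part gives (6). ∎

**Lemma 5.** In (4), put $r=g(\theta,u)-y$ and $r^+=g(\theta^+,u)-y$. Then

$$\|\theta^+-\theta\|\le\sqrt\Lambda\,|r|,\qquad |r^+|\le|r|,\qquad rr^+\ge0 .$$

If $\sqrt\Lambda|r|$ is nonzero and sufficiently small, then $r^+\ne0$.

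*Proof.* The first two bounds follow by comparison with $\theta$.

Any point of $\Theta$ can be joined to $\theta$ by a path along which the distance to $\theta$ does not increase. Move the output weights along a segment. For each node, first rotate $v_j'$ toward the direction of $v_j$, and then move along the resulting meridian. Both terms of $|w_j'-w_j|^2+(p_j-1)(b_j'-b_j)^2$ are nonincreasing. If $rr^+<0$, the path from $\theta^+$ contains a point with zero residual and smaller cost, which is impossible.

Finally, let $r\neq0$ be small and suppose that $r^+=0$. Then $\theta^+$ is close to, but different from, $\theta$. Moving it toward $\theta$ reduces the first term of (4) to first order. Since $g$ is Lipschitz in $\theta$, the second term increases only to second order. This contradicts optimality. ∎

**Lemma 6.** Let $\Omega$ be label invariant. Then $\Omega\cap\Theta^\circ$ is saturated. It contains a point $\theta^0$ whose entries are all positive and which is unchanged by permutations of the nodes within each hidden layer.

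*Proof.* Take $\theta\in\Omega\cap\Theta^\circ$, a regular $u$, and $y=g(\theta,u)+t$. By (6),

$$\theta^+=\theta+\frac{t\Lambda\nabla g}{1+\Lambda\|\nabla g\|^2}+o(t).$$

Both signs of $t$ are available, which proves saturation.

Now take $u=\mathbf 1$. We have $|x^\ell|^2\le n_\ell(|x^{\ell-1}|^2+1)$, with equality exactly when every $w_j$ of layer $\ell$ points along $(x^{\ell-1},1)$. Also $g\le R\sqrt{n_L}|x^L|+R$. Hence $g(\cdot,\mathbf 1)$ has a unique maximizer $\bar\theta$. Its hidden weights $\bar w$ are aligned in this way, and all its output weights equal $R$. As $y\to\infty$, all minimizers of (4) tend to $\bar\theta$. Thus $\bar\theta\in\Omega$.

From $\bar\theta$, use $y=g(\bar\theta,\mathbf 1)-t$ with small $t>0$. By Lemma 5, $\tau=\Lambda r^+\in(0,\Lambda t]$. The optimality conditions give

$$c^+=R\mathbf 1-\tau x^L,\qquad c_0^+=R-\tau,\qquad \|w^+-\bar w\|\le C\tau\|\nabla_wg(\theta^+,\mathbf 1)\|.$$

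Every $z_j$ is stationary at $\bar w$, so $\nabla_wg$ vanishes there for all output weights. Consequently $\|w^+-\bar w\|\le C'\tau\|w^+-\bar w\|$. For small $t$ we get $w^+=\bar w$, and $\theta^0=\theta^+$ has the stated properties. ∎

### C. Removing one layer

The point $\theta^0$ is highly unobservable, since all nodes of a layer coincide. We recover control of the weights one layer at a time.

For $1\le\ell\le L+1$, a *tail from layer $\ell$* consists of the hidden layers $\ell,\dots,L$ and output weights in the open box. We regard it as a network $g_\ell(\vartheta,x)$ with input set

$$X_1=\mathbb R^{n_0},\qquad X_\ell=(0,\infty)^{n_{\ell-1}}\quad(\ell\ge2).$$

Observable subspaces and saturation are defined for tails using inputs in $X_\ell$.

Replacing $\sigma$ by the identity turns a tail into an affine function $q(\vartheta)^\top x+q_0(\vartheta)$. Let $\mathcal D_\ell$ be the open set of tails for which all nodes are active at $x=0$ and $q\ne0$. On $\mathcal D_\ell$, the tail equals this affine function for small $x$. Therefore

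$$\nabla q_i(\vartheta)\in\mathcal V(\vartheta),\qquad i=0,\dots,n_{\ell-1}. \tag{7}$$

If a layer $W=(w_j)_j$ is placed before a tail $\vartheta$, then

$$q(W,\vartheta)=\sum_jq_j(\vartheta)v_j,\qquad q_0(W,\vartheta)=\sum_jq_j(\vartheta)b_j+q_0(\vartheta). \tag{8}$$

It follows that

$$\nabla q_i\ne0\quad\text{on }\mathcal D_\ell,\qquad i\ge1. \tag{9}$$

Indeed, for $\ell=L+1$ we have $q=c$. Otherwise, the first biases are positive, so the $v_j$ are free coordinates. Some coefficient $q_j(\vartheta)$ in (8) is nonzero, which gives (9).

Fix $\ell\le L$, and write $n=n_{\ell-1}$ and $Q_a=X_\ell\cap(-a,a)^n$. Let $\mathcal B_a$ be the set of unit vectors $(v,b)$ such that $b>0$ and $v^\top x+b<0$ for some $x\in Q_a$. These vectors satisfy $|v^\top x+b|\le2\sqrt n\,a$ on the closure of $Q_a$.

Call $a>0$ *safe* for $\vartheta\in\mathcal D_{\ell+1}$ if all nodes of $\vartheta$ are active on $[0,2\sqrt n\,a]^{n_\ell}$. Every sufficiently small $a$ is safe. Define $\mathcal W(\vartheta)$ as the set of layers $W$ such that

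- all $w_j$ belong to $\mathcal B_a$ for some safe $a$;
- the $w_j$ are pairwise distinct;
- $q(W,\vartheta)\ne0$.

The pairs $(W,\vartheta)$ with $W\in\mathcal W(\vartheta)$ form an open subset $\mathcal P$ of $\mathcal D_\ell$.

**Lemma 7.** The set $\mathcal W(\vartheta)$ is connected. Every $x\in X_{\ell+1}$ is the output of some $W\in\mathcal W(\vartheta)$ at some input in $X_\ell$.

*Proof.* In $\mathcal B_a$, the direction $v/|v|$ ranges over the unit sphere if $\ell=1$. If $\ell\ge2$, it ranges over the sphere minus the closed positive orthant. Both sets are connected because $n\ge2$. For each direction, $b/|v|$ ranges over an interval from zero to a continuous positive bound. Thus $\mathcal B_a$ is connected and increases with $a$.

The last two conditions defining $\mathcal W(\vartheta)$ remove finitely many closed submanifolds of codimension $n\ge2$. This preserves connectedness.

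For the second claim, take a safe $a$ and $(v,b)\in\mathcal B_a$ with $v^\top\mathbf 1=0$. Use the input $T\mathbf 1$. The unit vectors satisfying $w_j^\top(T\mathbf 1,1)=x_j$ form a sphere of dimension $n-1\ge1$. For large $T$, this sphere passes arbitrarily close to $(v,b)$. Choose distinct $w_j\in\mathcal B_a$ on these spheres. If $q(W,\vartheta)=0$, perturb one $w_j$ with $q_j(\vartheta)\ne0$ along its sphere. ∎

**Lemma 8.** Let $\Omega_\ell$ be saturated in $\mathcal D_\ell$, and put

$$\Omega_{\ell+1}=\{\vartheta\in\mathcal D_{\ell+1}:\ \mathcal W(\vartheta)\times\{\vartheta\}\subseteq\Omega_\ell\}. \tag{10}$$

(a) If $(W,\vartheta)\in\Omega_\ell\cap\mathcal P$ and every entry of $q(\vartheta)$ is nonzero, then $\vartheta\in\Omega_{\ell+1}$.

(b) The set $\Omega_{\ell+1}$ is saturated in $\mathcal D_{\ell+1}$.

*Proof.* (a) At every point of $\mathcal P$, the nodes of $W$ have distinct hyperplanes, and each meets $Q_a$ for a safe $a$. Take $x\in Q_a$ on the hyperplane of node $j$ and on no other. All later nodes are active, so (3) applies with $\delta_j=q_j(\vartheta)$.

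The differential of $z_j$ is $(x,1)^\top dw_j$, and these vectors $(x,1)$ span $w_j^\perp$. Hence, wherever all $q_j\ne0$, the observable subspace contains every tangent direction that changes only $W$. By Lemma 1, the slice of $\Omega_\ell$ at $\vartheta$ is open and closed in $\mathcal W(\vartheta)$. Lemma 7 gives the claim.

(b) Relative closedness follows because $\mathcal P$ is open and $\Omega_\ell$ is relatively closed. Let $F|_{\Omega_{\ell+1}}$ have a local minimum at $\vartheta$. Fix a regular $x\in X_{\ell+1}$ and put $Y=\nabla g_{\ell+1}(\vartheta,x)$.

Some entries of $q(\vartheta)$ may vanish, so we first find a direction that changes all of them. For small $x'$, the expression $\langle\nabla q_j,\nabla g_{\ell+1}(\vartheta,x')\rangle$ is affine in $x'$. Its coefficient of $x_j'$ is $\|\nabla q_j\|^2$, which is positive by (9). We can thus choose a small positive $x'$ for which $Y'=\nabla g_{\ell+1}(\vartheta,x')$ satisfies

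$$\langle\nabla q_j,Y'\rangle\ne0\quad\text{for all } j\ge1.$$

By Lemma 7, realize $x'$ by a layer $W'\in\mathcal W(\vartheta)$ at an input $\hat x'$. Realize $x$ likewise by $W$ at $\hat x$.

Fix a small $\varepsilon>0$ and let $t\downarrow0$. From $(W',\vartheta)\in\Omega_\ell$, follow $\nabla g_\ell(\cdot,\hat x')$ for time $\varepsilon t$. The endpoint lies in $\Omega_\ell\cap\mathcal P$, and its tail is

$$\vartheta_1=\vartheta+\varepsilon tY'+O(t^2).$$

All $q_j(\vartheta_1)$ are nonzero. By (a), $\vartheta_1\in\Omega_{\ell+1}$, and in particular $(W,\vartheta_1)\in\Omega_\ell$.

From this point, follow $\pm\nabla g_\ell(\cdot,\hat x)$ for time $t$. The new tail is

$$\vartheta_2=\vartheta+t(\varepsilon Y'\pm Y)+O(t^2).$$

For every sufficiently small $\varepsilon>0$, all numbers $\langle\nabla q_j,\varepsilon Y'\pm Y\rangle$ are nonzero. Hence (a) gives $\vartheta_2\in\Omega_{\ell+1}$ for small $t$. It follows that $\langle\nabla F,\varepsilon Y'\pm Y\rangle\ge0$. Letting $\varepsilon\to0$ yields $\langle\nabla F,Y\rangle=0$. ∎

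### D. Reachability of the ideal weights

**Theorem 1.** Let $L\ge1$, $n_0,\dots,n_L\ge2$ and $\Lambda>0$, and use the norm (2). Every label invariant set contains every $\theta^*$ that satisfies Assumption 1.

*Proof.* Let $\Omega$ be label invariant. Put $\Omega_1=\Omega\cap\mathcal D_1$, and define the remaining $\Omega_\ell$ by (10). They are saturated by Lemmas 6 and 8. Let $\vartheta_\ell^0$ be the tail of $\theta^0$ from layer $\ell$.

We show by induction that $\vartheta^0_\ell\in\Omega_\ell$. This holds for $\ell=1$. Suppose that it holds for some $\ell\le L$. All nodes of layer $\ell$ have the same positive weights $(v,b)$, and $q(\vartheta^0_{\ell+1})=\kappa\mathbf 1$ with $\kappa>0$.

First, we rotate these nodes together. Let $J$ be a skew-symmetric matrix that generates rotation in a plane containing $v$. Put $\psi=Jv_1$, where node $1$ belongs to layer $\ell$. By (7), the field $\sum_i\psi_i\nabla q_i$ preserves $\Omega_\ell$.

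While all $v_j$ coincide, we have $v_j^\top\psi=0$. By (8), the field then has no component in the later layers, and its component at each $w_j$ is $\kappa(\psi,0)$. Its flow therefore rotates the common vector $v$ and fixes all other weights. The trajectory stays in $\mathcal D_\ell$. After half a turn, every entry of $v$ is negative.

Next, we separate the nodes. Follow $\nabla q_0$ for a short time $t$. Computing the gradient of $b_j$ on the sphere in the metric (2) gives the initial velocities

$$\dot b_j=\frac{\kappa|v|^2}{p_j|v|^2+b^2}.$$

These are pairwise distinct. For small $t>0$, we obtain $(W,\vartheta)\in\Omega_\ell$ with distinct $w_j$, positive $b_j$ and negative $v_j$.

The tail $\vartheta$ still has positive entries. Hence every $a$ is safe, all $q_j(\vartheta)>0$, and $W\in\mathcal W(\vartheta)$. Lemma 8(a) gives $\vartheta\in\Omega_{\ell+1}$. Letting $t\to0$ gives $\vartheta^0_{\ell+1}\in\Omega_{\ell+1}$, which completes the induction.

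Thus $\Omega_{L+1}$ is nonempty. The set $\mathcal D_{L+1}$ is the open box with $\{c=0\}$ removed. It is connected, and its observable subspaces are full. Consequently $\Omega_{L+1}=\mathcal D_{L+1}$.

We now approximate $\theta^\flat$ from the output backward. Start with a point of $\mathcal D_{L+1}$ close to its output weights. Suppose that $\vartheta\in\Omega_{\ell+1}$ has been chosen. By Lemma 2, each vector $(v_j,0)$ in layer $\ell$ of $\theta^\flat$ lies in the closure of $\mathcal B_a$ for every $a>0$. That layer can therefore be approximated by some $W\in\mathcal W(\vartheta)$, and (10) gives $(W,\vartheta)\in\Omega_\ell$.

Continuing to $\ell=1$ and using closedness shows that $\theta^\flat\in\Omega$. By saturation, $\Omega$ contains the component of $\mathcal O$ through $\theta^\flat$. By Lemma 2, it contains $\theta^*$. ∎

## IV. MHE-Based FNN Training

From now on, all labels are generated by the ideal network.

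### A. MHE problem formulation

The state is $\omega=(\theta,\beta)\in\Theta\times\mathbb R$, with $\|\omega\|^2=\|\theta\|^2+\beta^2$. Fix a horizon $N\ge1$ and a weight $\lambda>0$. At time $t$, the estimator receives

$$y_{t,i}=g(\theta^*,u_{t,i})+\beta^*s_{t,i}+\epsilon_{t,i},\qquad i=1,\dots,N,$$

and computes

$$\omega_t\in\arg\min_{\omega\in\Theta\times\mathbb R}\ \|\omega-\omega_{t-1}\|^2+\lambda\sum_{i=1}^N\big(g(\theta,u_{t,i})+\beta s_{t,i}-y_{t,i}\big)^2. \tag{11}$$

Ties may be broken by any measurable rule that does not use future samples. The cost has the regularized form used in [1, Sec. V-B], and (11) is also a stochastic proximal point method [22].

**Assumption 2.** The pairs $(u_{t,i},s_{t,i})$ are independent and identically distributed, with $\mathbb E|u|^2<\infty$. They have a density that is positive on $\mathbb R^{n_0}\times[-s_0,s_0]$ for some $s_0>0$. The disturbance vectors satisfy $|\epsilon_t|\le\bar\epsilon_t$ for deterministic numbers $\bar\epsilon_t$. They may depend on current and past samples.

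Let $\mathcal Z$ be the set of pairs $(\theta,\beta^*)$ in which $\theta$ is an exact fit. Write

$$d(\omega)=\operatorname{dist}(\omega,\mathcal Z),\qquad \nu=\beta-\beta^*,\qquad e(\theta,u)=g(\theta,u)-g(\theta^*,u).$$

### B. Convergence analysis

#### 1) Invariant sets

Call a nonempty closed set $M\subseteq\Theta\times\mathbb R$ *data invariant* if the following holds. For every $\omega\in M$, every $u$ and every $|s|\le s_0$, it contains a minimizer of (11) for the undisturbed window made of $N$ copies of $(u,s)$.

For such a window, eliminating $\beta$ shows that $\theta^+$ solves (4) with weight and label

$$\Lambda_s=\frac{N\lambda}{1+N\lambda s^2},\qquad y=g(\theta^*,u)-\nu s. \tag{12}$$

The remaining update is

$$\nu^+=\nu-\Lambda_s\,s\,r^+,\qquad r^+=e(\theta^+,u)+\nu s. \tag{13}$$

**Theorem 2.** Let $\theta^*$ be nondegenerate and satisfy Assumption 1. Then every data invariant set $M$ meets $\mathcal Z$.

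*Proof.* We first show that $M$ contains states whose network weights are arbitrarily close to some exact fit $\theta^\circ$.

Suppose that $M$ is unbounded. Let $\Omega$ be the set of limits of $\theta_k$ along sequences in $M$ with $|\nu_k|\to\infty$. It is nonempty and closed. Given such a sequence and any $(u,y)$, choose

$$s_k=\frac{g(\theta^*,u)-y}{\nu_k}.$$

Then $s_k\to0$, the label in (12) equals $y$, and $\nu_k^+-\nu_k\to0$. Every limit point of the successors $\theta_k^+$ lies in $\Omega$ and solves (4) with $\Lambda=N\lambda$. Hence $\Omega$ is label invariant. Theorem 1 gives $\theta^*\in\Omega$, and we take $\theta^\circ=\theta^*$.

Suppose instead that $M$ is compact, and choose a state that maximizes $|\nu|$. If $e(\theta,u)\ne0$, take a small $s\ne0$ with $s\nu e(\theta,u)\le0$. By Lemma 5, $r^+$ is zero or has the sign of $e(\theta,u)$. In the latter case, (13) increases $|\nu|$, which is impossible. Thus $r^+=0$ and $\nu^+=\nu$.

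Letting $s\to0$ produces another maximizer of $|\nu|$ whose error vanishes at $u$. We may therefore assume that $e(\theta,\cdot)$ has a zero. If it is not identically zero, continuity gives an input with arbitrarily small nonzero error. At that input, the argument above gives $r^+=0$, whereas Lemma 5 gives $r^+\ne0$. So $\theta^\circ=\theta$ is an exact fit.

It remains to remove the error in $\beta$. Choose finitely many regular inputs whose gradients span the tangent space at $\theta^\circ$. By (6), there is $a>0$ with the following property. Whenever $0<\|\theta-\theta^\circ\|\le a$, one of these inputs, used with $s=0$, brings every minimizer strictly closer to $\theta^\circ$.

On $M\cap\{\|\theta-\theta^\circ\|\le a\}$, minimize first $|\nu|$ and then $\|\theta-\theta^\circ\|$. Steps with $s=0$ preserve $\nu$, so the resulting state has $\theta=\theta^\circ$. If $\nu\ne0$, take a small $s\ne0$. By Lemma 5, $\theta^+$ stays in the ball and $0<r^+/(\nu s)\le1$. Since $0<\Lambda_ss^2<1$, (13) reduces $|\nu|$. This contradiction shows that $(\theta^\circ,\beta^*)\in M$. ∎

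#### 2) Stochastic estimates

In the next two lemmas, Assumptions 1 and 2 hold and $\theta^*$ is nondegenerate. Probabilities and expectations are conditional on the past.

**Lemma 9.** Let $a,\varrho>0$. For all sufficiently large $k$, there is $p>0$ with the following property. If $d\le\varrho$ and the next $k$ disturbance bounds are at most $1/k$, then the estimate enters $\{d<a/2\}$ within $k$ steps with probability at least $p$.

*Proof.* Let $\mathcal U_k=\{(u,s):|u|\le k,\ |s|\le s_0\}$. For $\mu\in\mathcal U_k$, let $T_k(\omega,\mu)$ be the set of all minimizers of (11) for which every input is within $1/k$ of $\mu$ and $|\epsilon|\le1/k$. This map is locally bounded and has a closed graph. Define

$$A_k^0=\{d\ge a/2\},$$

$$A_k^{i+1}=\{\omega\in A_k^0:\ T_k(\omega,\mu)\cap A_k^i\ne\emptyset\text{ for all }\mu\in\mathcal U_k\}.$$

These sets are closed and decrease in both $i$ and $k$. Put $M=\bigcap_kA_k^k$.

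Suppose that $\omega\in M$, and fix $\mu$. For large $k$, the sets $T_k(\omega,\mu)\cap A_k^k$ are nonempty, compact and nested. A point in their intersection belongs to $M$ and is a minimizer for $N$ undisturbed copies of $\mu$. Thus $M$ is data invariant and misses $\mathcal Z$, contradicting Theorem 2.

Hence $M$ is empty, and the compact set $\{d\le\varrho\}$ misses $A_k^k$ for all large $k$. If $\omega\notin A_k^{i+1}$, then either $d<a/2$ or some $\mu\in\mathcal U_k$ has $T_k(\omega,\mu)\cap A_k^i=\emptyset$. Every ball of radius $1/k$ centered in the compact set $\mathcal U_k$ has probability at least some $p_0>0$. Induction on $i$ gives the claim with $p=p_0^{Nk}$. ∎

**Lemma 10.** There are $a,C_1>0$ and $\gamma\in(0,1)$ such that one step of (11) satisfies

$$\mathbb E\,d(\omega^+)^2\le(1-\gamma)d(\omega)^2+C_1\bar\epsilon^2\qquad\text{if } d(\omega),\bar\epsilon\le a, \tag{14}$$

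$$\mathbb E\,d(\omega^+)^2\le(1-\gamma)d(\omega)^2+C_1(1+\bar\epsilon^2)\qquad\text{always}. \tag{15}$$

*Proof.* At each of the finitely many $\omega^\circ=(\theta^\circ,\beta^*)\in\mathcal Z$, the output map of the window is almost surely smooth. The rows of its differential $H$ are $(\nabla g(\theta^\circ,u_i),s_i)$. By the rank condition and Assumption 2, no nonzero vector lies in $\ker H$ almost surely. Thus, for some $\gamma>0$,

$$\mathbb E\,(I+\lambda H^*H)^{-2}\prec(1-4\gamma)I. \tag{16}$$

Choose a compact set of inputs that are regular at all exact fits. Take it large enough that a window leaves it with probability less than $\gamma/8$. By (5), those windows contribute at most $\gamma d^2+C\bar\epsilon^2$ to the expectation.

On the other windows, (6) holds uniformly. By (16) and Young's inequality, they contribute at most $(1-2\gamma)d^2+C\bar\epsilon^2$ when $a$ is small. This proves (14).

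For (15), let $\mathbf s=(s_i)_i$ and $\mathbf e^+=(e(\theta^+,u_i))_i$. Optimality in $\beta$ gives

$$|\nu^+|=\frac{|\nu-\lambda\mathbf s^\top(\mathbf e^+-\epsilon)|}{1+\lambda|\mathbf s|^2}\le\frac{|\nu|}{1+\lambda|\mathbf s|^2}+\frac{\sqrt\lambda}{2}|\mathbf e^+-\epsilon|.$$

Here $\mathbb E(1+\lambda|\mathbf s|^2)^{-2}<1$, and $|e(\theta,u)|\le C(1+|u|)$ on $\Theta$. Since $\Theta$ is bounded, Young's inequality gives (15), after decreasing $\gamma$ if necessary. ∎

#### 3) Convergence of MHE

**Theorem 3.** Let $L\ge1$ and $n_0,\dots,n_L\ge2$. Let Assumptions 1 and 2 hold, and let $\theta^*$ be nondegenerate, which excludes only a null set. For every $N\ge1$ and $\lambda>0$, there are $C>0$ and $\rho\in(0,1)$ such that the scheme (11), from every initial state, satisfies

$$\mathbb E\,d(\omega_t)^2\le C\rho^t\,d(\omega_0)^2+C\sum_{i=1}^t\rho^{t-i}\bar\epsilon_i^2\qquad\text{for all } t\ge0. \tag{17}$$

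The constants do not depend on the initial state, the disturbances or the tie-breaking rule. Without disturbances, $\omega_t$ converges almost surely and exponentially fast to a point of $\mathcal Z$.

*Proof.* The claim about the null set follows from Lemmas 2 and 3. Take the constants of Lemma 10 and put

$$U=\min(d^2,a^2),\qquad K=\frac{C_1}{\gamma a^2}.$$

Choose $\varrho\ge a$ with $\gamma\varrho^2\ge2Ka^2$. Then choose $k\ge1/a$ and $p$ from Lemma 9. Consider a block of $k$ steps, indexed from zero, and let $S$ be the sum of its squared disturbance bounds.

First assume that all these bounds are at most $1/k$. Using (14) when $d\le a$, and (15) and $U^+\le a^2$ otherwise, we get

$$\mathbb EU^+\le U+C_1\bar\epsilon^2,\qquad \mathbb E(d^+)^2\le(1-\gamma)d^2+\gamma KU+C_1\bar\epsilon^2. \tag{18}$$

Iteration gives

$$\mathbb EU_k\le U_0+C_1S,\qquad \mathbb Ed_k^2\le(1-\gamma)d_0^2+KU_0+C_2S. \tag{19}$$

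If $d_0\le\varrho$, the first bound improves to

$$\mathbb EU_k\le(1-\alpha)U_0+C_1S,\qquad \alpha=\min(\gamma,3p/4). \tag{20}$$

For $d_0\le a$, this follows by using (14) in the first step. For $a<d_0\le\varrho$, let $T$ be the first entrance time into $\{d<a/2\}$, truncated at $k$. Lemma 9 gives $\mathbb EU_T\le(1-3p/4)a^2$. Optional stopping in (18) then gives (20).

Set $\Psi=U+\kappa d^2$ with $\kappa=\alpha/(2K)$, so that $\kappa d^2\le\Psi\le(1+\kappa)d^2$. If $d_0\le\varrho$, then (19) and (20) give

$$\mathbb E\Psi_k\le(1-\alpha/2)U_0+\kappa(1-\gamma)d_0^2+C_3S.$$

If $d_0>\varrho$, then $KU_0\le\gamma d_0^2/2$, and

$$\mathbb E\Psi_k\le\Psi_0-\tfrac12\kappa\gamma d_0^2+C_3S.$$

If some disturbance bound exceeds $1/k$, then $1\le k^2S$. Iterating (15) and using $U_k\le a^2$ gives $\mathbb E\Psi_k\le(1-\gamma)\Psi_0+C_4S$.

In all cases, therefore,

$$\mathbb E\Psi_k\le\rho_0\Psi_0+C_5S$$

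for a fixed $\rho_0<1$. At intermediate times of a block, Lemma 10 bounds $\mathbb Ed^2$ by a constant times $d_0^2+S$. Iteration over blocks proves (17).

Without disturbances, (17) gives $\mathbb E\sum_t\tilde\rho^{-t}d(\omega_t)^2<\infty$ for every $\tilde\rho\in(\rho,1)$. Thus $d(\omega_t)$ decays exponentially almost surely. Comparison with the nearest point of $\mathcal Z$ gives $\|\omega_{t+1}-\omega_t\|\le d(\omega_t)$, so the estimates converge exponentially as well. ∎

Since $|e(\theta,u)|\le C(1+|u|)\,d(\omega)$, the bound (17) also controls the prediction error at unseen inputs. Fresh data are not essential.

**Corollary 1.** Under the hypotheses of Theorem 3, draw an infinite sequence of inputs as in Assumption 2. Almost surely, the following holds for every sufficiently long initial segment. If the windows are sampled independently, uniformly and with replacement from that fixed training set, then the conclusions of Theorem 3 hold.

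*Proof.* The proofs use the input distribution only through finitely many quantities:

- the matrices in (16);
- the probability of the compact set in Lemma 10;
- $\mathbb E|u|^2$ and $\mathbb E(1+\lambda|\mathbf s|^2)^{-2}$;
- the probabilities of finitely many balls of radius $1/(2k)$ that cover $\mathcal U_k$ and are centered in it.

Their empirical versions converge almost surely, by the strong law for sample means and for bounded $V$-statistics. Every required inequality can be chosen strict. It therefore persists for all sufficiently large training sets. ∎

**Remark 1.** Stochastic gradient descent has no guarantee of the form (17) when $L\ge2$. Suppose that all weights and biases of the second hidden layer are negative, which is an open condition. Then that layer is inactive at every input. Gradient steps never change the first two layers, and $g$ remains constant in $u$. The scheme (11) leaves such states because its steps are global minimizations, as used in Lemma 6.

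**Remark 2.** Theorem 3 is a stability result and gives no complexity bound. Problem (11) is nonconvex. The probability in Lemma 9 comes from compactness and may be extremely small, so the transient may be very long.

## V. Conclusion

We proved robust global exponential convergence in mean square for regularized MHE training of ReLU networks of any depth with one linear input channel. The result applies to almost every ideal network satisfying Assumption 1, under the sampling conditions of Assumption 2 and with globally solved subproblems. It needs no initial information about activation patterns, and one sample per step suffices.

This answers the multi-layer question of [1] for this class of networks and this variant of their scheme. It remains open whether the linear channel can be omitted, whether bounded input distributions suffice, and what can be guaranteed for ideal networks with redundant nodes.
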